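# On the worst-case number of iterations of Gaussian mean shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mean shift is the standard method for finding the modes of a kernel density estimate. It converges on every data set, but the known rates involve exponents and constants that depend on the data in an uncontrolled way. The best bound valid for all data sets is the generic one: $O(\varepsilon^{-2})$ iterations until a step is shorter than $\varepsilon$. This paper determines the worst case. Suppose that the average kernel value at the starting point is at least $\rho$, and let $r=\min\{d,\lfloor 2\log(1/\rho)\rfloor\}$, where $d$ is the dimension. For $r\ge2$ and $\rho\ne e^{-r/2}$, the worst-case number of iterations is $\varepsilon^{-1}(\log 1/\varepsilon)^{r-2}$, up to powers of $\log\log(1/\varepsilon)$. The constants depend neither on the dimension nor on the number of data points. For $r\le1$ convergence is polynomially faster.

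## 1 Introduction

Many methods for clustering, segmentation and tracking summarise a data set by the modes of a kernel density estimate. For a probability measure $\mu$ on $\mathbb R^d$, typically an empirical measure, the Gaussian estimate is proportional to
$$f(x)=\int e^{-|x-a|^2/2}\,\mathrm d\mu(a),\tag{1}$$
where lengths are measured in units of the bandwidth. We write $F=\log f$. We also write $\lambda_x$ for the probability measure with density $e^{-|x-a|^2/2}/f(x)$ with respect to $\mu$.

**Computation of the modes.** The mean shift algorithm [14, 10, 11] is the recursion
$$x_{k+1}=D(x_k),\qquad D(x)=\int a\,\mathrm d\lambda_x(a).\tag{2}$$
The map $D$ is the posterior mean for denoising under the prior $\mu$, so (2) also describes the repeated application of an exact denoiser [18]. With suitable weights, it is the retrieval rule of a modern Hopfield network [23].

**Stopping the iteration.** In practice, (2) is stopped when the step $s_k=|x_{k+1}-x_k|$ falls below a tolerance $\varepsilon$. We ask how long this can take. Our only assumption is a lower bound on the density, the parameter that is also used in global mode finding [17].

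**H1.** *The starting point satisfies $f(x_0)\ge\rho$, where $\rho\in(0,1)$.*

Throughout, we set
$$L=\log(1/\rho),\qquad r=\min\{d,\lfloor2L\rfloor\},\qquad \ell=\log(1/\varepsilon).$$
Let $N(\varepsilon,\rho,d)$ be the supremum of $\#\{k:s_k\ge\varepsilon\}$ over all $\mu$ and $x_0$ satisfying H1. The classical ascent inequality [11] gives $N\le2L/\varepsilon^2$. To our knowledge, no better uniform bound was available, and it was not known whether this one is tight.

**Contributions.** We determine both the power of $\varepsilon$ and the power of the logarithm.

**Theorem.** *For every $\rho\in(0,1)$ there are $c,C,\varepsilon_0>0$, depending only on $\rho$, such that the following hold for all $d\geq 1$ and $\varepsilon\le\varepsilon_0$.*

*(a) If $r=0$, then $N\le C\ell$. If $r=1$, then $N\le C\varepsilon^{-1+c}$.*

*(b) If $r\ge2$, then $N\le C\varepsilon^{-1}\ell^{\,r-2}\log\ell$.*

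*(c) If $r\ge2$ and $\rho\neq e^{-r/2}$, there is a finite, equally weighted data set, and a data point $x_0$ satisfying H1, for which each of the first $c\,\varepsilon^{-1}(\ell/\log\ell)^{r-2}$ steps is longer than $\varepsilon$.*

Thus, for $d\ge2$, there is a transition at $\rho=1/e$. Above this value, mean shift is uniformly faster than $1/\varepsilon$ by a power. Below it, each further factor $e^{-1/2}$ in the density costs one factor $\log(1/\varepsilon)$, until the dimension is exhausted.

Three points are left open: the factor $(\log\ell)^{r-1}$ between (b) and (c), the threshold values $\rho=e^{-r/2}$, and the best exponent for $r=1$. The constants in (a) and (b) come from a compactness argument and are not explicit.

Section 2 reviews earlier work. Section 3 proves (a) and (b), and Section 4 proves (c).

## 2 A survey of convergence guarantees

### 2.1 Guarantees for a fixed data set

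Gaussian mean shift is an EM algorithm. It converges linearly near a nondegenerate mode and sublinearly where modes merge [8]. Yamasaki and Tanaka [24] prove convergence without a nondegeneracy assumption, using the Łojasiewicz inequality as in [1, 4]. Their rates are asymptotic and are expressed through the Łojasiewicz exponent at the limit point.

Laumont et al. [16] show that the logarithm of a Gaussian-smoothed prior is real-analytic. They combine this with Tweedie's identity [13] to analyse a gradient scheme driven by a denoiser. Proposition 1(iii) is a quantitative form of this analyticity.

It is now known that every finite Gaussian mixture has finitely many modes and critical points [2, 21]. None of these results improves on $\varepsilon^{-2}$ uniformly in $\mu$. Indeed, finite mixtures can approximate densities that have whole manifolds of modes.

### 2.2 Guarantees over a class of functions

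Gradient descent can need essentially $\varepsilon^{-2}$ steps on smooth functions [9]. In high dimension, deterministic first-order methods need $\varepsilon^{-8/5}$ steps even when any fixed number of derivatives is bounded [7]. Smoothness alone therefore cannot explain the theorem.

For polynomials, Yomdin [25] bounds the set of nearly critical values. D'Acunto and Kurdyka [12] bound the length of gradient trajectories in a ball by $O(m^{d-1})$, where $m$ is the degree. They use the *talweg*, the curve that minimises the gradient on each level set; see also [6].

This is the closest earlier technique, and Proposition 6 refines it. Applied to Taylor polynomials of $f$, it involves the exponent $d-1$ and constants that depend on $d$. Most of our work consists in replacing $d-1$ by the correct exponent $r-2$.

Three other ideas are borrowed. Proposition 1(iv) uses Maurey's sampling argument [22]. Proposition 3 deduces the vanishing of homology from a bound on Morse indices, as Andreotti and Frankel do [3]. Section 4 uses a variant of Nesterov's Chebyshev–Rosenbrock function [15].

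## 3 Gaussian mean shift: analysis and iteration complexity

The letters $c,C$ denote positive constants that depend only on $\rho$ and may change from line to line. Since $r\le2L$, they may depend on $r$.

### 3.1 Analysis of the nearly critical points

Let $\Sigma_x$ be the covariance of $\lambda_x$, and define
$$\mathsf S(\eta)=\{x: f(x)\ge\rho,\ |\nabla F(x)|\le\eta\}.$$
We first collect some estimates that do not involve the dimension.

**Proposition 1.**

*(i) $\nabla F(x)=D(x)-x$, $\ \nabla^2F(x)=\Sigma_x-I$, and $\operatorname{tr}\Sigma_x\le-2F(x)$.*

*(ii) $F(x+\tau\nabla F(x))-F(x)\ge(\tau-\tau^2/2)|\nabla F(x)|^2$ for $\tau\in[0,1]$. In particular, under H1, $\sum_ks_k^2\le2L$.*

*(iii) $f$ is entire and $|f(x+\mathrm iy)|\le e^{|y|^2/2}$. If $x$ is real and $f(x)\ge\rho$, then $F$ is holomorphic with $|F-F(x)|\le1$ on the complex ball of radius $\rho/8$ about $x$. Its first three derivatives have operator norm at most $C$ on the ball of radius $\rho/16$.*

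*(iv) For $\delta>0$, the set $\mathsf S(\delta/4)$ is covered by at most $2\rho^{-\lceil64L/\delta^2\rceil}$ open balls of radius $\delta$ with centres in it.*

*Proof.* The identities in (i) follow by differentiation. The trace bound is Jensen's inequality applied to $\int e^{|a-x|^2/2}\mathrm d\lambda_x=1/f(x)$. Part (ii) follows from $\nabla^2F\succeq-I$ and $F\le0$.

For (iii), the integrand of (1) has modulus $e^{(|y|^2-|x-a|^2)/2}$ at $x+\mathrm iy$. The Schwarz lemma on complex lines then gives $|f(z)-f(x)|\le3|z-x|$ for $|z-x|\le1$. Hence $|f(z)/f(x)-1|\le1/2$ when $|z-x|\le\rho/8$. Cauchy's estimates bound the derivatives.

For (iv), let $k=\lceil64L/\delta^2\rceil$ and $x\in\mathsf S(\delta/4)$. By (i) and Chebyshev's inequality, the mean of $k$ samples from $\lambda_x$ lies in the open ball $\mathrm B(x,\delta/2)$ with probability at least $1/2$. Since $\lambda_x\le\mu/\rho$, this event has probability at least $\rho^k/2$ under $\mu^{\otimes k}$. For $\delta$-separated points these events are disjoint. A maximal $\delta$-separated subset therefore gives the cover. ∎

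Near a nearly critical point, the trace bound allows us to eliminate all but $r$ variables. Given $\bar x$, take orthonormal coordinates $(u,w)\in\mathbb R^r\times\mathbb R^{d-r}$ centred at $\bar x$, with $u$ along $r$ leading eigenvectors of $\Sigma_{\bar x}$.

**Proposition 2.** *There are $0<\delta_1\le\delta_0\le\rho/32$, depending only on $\rho$, such that the following holds for every $\bar x\in\mathsf S(\delta_1)$. For complex $|u|<\delta_1$, the equation $\nabla_wF(u,w)=0$ has a unique solution $w(u)$ with $|w|<\delta_0$. This solution is holomorphic in $u$, and real for real $u$.*

*The* reduced function *$G(u)=F(u,w(u))$ satisfies $|G|\le L+1$ and $G(0)\ge-L$. For real $|u|<\delta_1$ and $|w|<\delta_0$,*
$$|\nabla G(u)|\le C|\nabla F(u,w)|,\qquad |G(u)-F(u,w)|\le C|\nabla F(u,w)|^2.\tag{3}$$

*Proof.* If $r=d$, take $G=F$. Otherwise $r=\lfloor2L\rfloor$, and the $(r+1)$-th eigenvalue of $\Sigma_{\bar x}$ is at most $2L/(r+1)=:1-2g<1$.

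By Proposition 1(iii), we can choose $\delta_0$ so that $w\mapsto w+\nabla_wF(u,w)$ is $(1-g)$-Lipschitz for complex $|u|,|w|\le\delta_0$. Its value at $w=0$ has norm at most $C\delta_1$, which is at most $g\delta_0/2$ for small $\delta_1$. It is therefore a contraction of the closed ball into its interior. Its fixed point $w(u)$ is a uniform limit of holomorphic iterates, and
$$|w-w(u)|\le|\nabla_wF(u,w)|/g.$$
Now (3) follows from $\nabla G(u)=\nabla_uF(u,w(u))$ and the bound on $\nabla^2F$. Finally, $F(0,\cdot)$ is concave on the real ball, so $G(0)\ge F(\bar x)$. ∎

To obtain the sharp exponent, we must show that $G$ cannot be almost constant. The obstruction is topological: high superlevel sets of $f$ have no $r$-dimensional holes. We use singular homology with coefficients in $\mathbb Z/2$.

**Proposition 3.** *Let $k\ge1$ and $e^{-(k+1)/2}<t<1$. For every $d$ and $\mu$, we have $H_k(\{f>t\})=0$.*

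*Proof.* Let $f_h(x)=\int e^{-|x-a|^2/(2h)}\mathrm d\mu(a)$. This is nondecreasing in $h$ and tends to $1$ as $h\to\infty$. Define
$$\theta(x)=\inf\{h>0:f_h(x)>t\}.$$
Where $h=\theta(x)>0$, we have $f_h(x)=t$ and $\partial_hf_h(x)>0$, so $\theta$ is smooth near $x$. The function $\theta$ is continuous on $\mathbb R^d$, tends to infinity with $|x|$, and satisfies $\{f>t\}=\{\theta<1\}$.

At a critical point of $\theta$ with value $h>0$, we have $\nabla f_h=0$ and
$$\nabla^2\theta=-\nabla^2f_h/\partial_hf_h.$$
By Proposition 1(i), rescaled, $\nabla^2f_h$ is there a positive multiple of $\Sigma-I$, with $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le2\log(1/t)<k+1$. Hence $\nabla^2\theta$ has at most $k$ nonpositive eigenvalues.

Let $0<h<h'$ be regular values of $\theta$. A $C^2$-small perturbation, supported between these levels, makes $\theta$ a Morse function there with all indices at most $k$. By Morse theory [19], $\{\theta\le h'\}$ is obtained from $\{\theta\le h\}$, up to homotopy, by attaching cells of dimension at most $k$. The inclusion is therefore injective on $H_k$.

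A $k$-cycle of $\{\theta<1\}$ lies in $\{\theta\le h\}$ for some regular value $h<1$. It is a boundary in $\mathbb R^d$, hence in some $\{\theta\le h'\}$, hence in $\{\theta\le h\}$. ∎

Fix $\rho$ and $r\ge1$. Let $\mathcal G$ be the set of all reduced functions, over all $d$ with $\min\{d,\lfloor2L\rfloor\}=r$, all $\mu$, and all $\bar x\in\mathsf S(\delta_1)$. By Montel's theorem, its closure $\overline{\mathcal G}$ for locally uniform convergence is compact.

**Proposition 4.** *$\overline{\mathcal G}$ contains no constant function.*

*Proof.* Suppose that reduced functions $G_n$, built from measures $\mu_n$ on $\mathbb R^{d_n}$ at $\bar x_n=0$, converge to a constant $\log v$. Then $v\ge\rho$.

*Step 1: a limiting density.* Put
$$\nu_n=e^{-|a|^2/2}\mu_n,\qquad \psi_n(z)=\int e^{z\cdot a}\mathrm d\nu_n(a),$$
so that $f_n(z)=e^{-z\cdot z/2}\psi_n(z)$. The matrix $\int aa^\top\mathrm d\nu_n$ has trace at most $1$.

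If $r<\lfloor2L\rfloor$, then $d_n=r$, and we set $\mathsf H=\mathbb R^r$. Otherwise, let $\mathsf H$ be the Hilbert space of square-summable sequences. Embed $\mathbb R^{d_n}$ in $\mathsf H$ by sending the eigenvectors of this matrix, in decreasing order of eigenvalue, to the first basis vectors. Formula (1) then defines $f_n$ on $\mathsf H$.

Let $\Pi_q$ be the projection onto the first $q$ coordinates. For complex $|z|\le B$, the Cauchy–Schwarz inequality gives
$$|\psi_n(z)-\psi_n(\Pi_qz)|\le\int e^{B|a|}\,|(z-\Pi_qz)\cdot a|\,\mathrm d\nu_n\le Be^{B^2}q^{-1/2}.\tag{4}$$
By Montel's theorem in each $\mathbb C^q$ and a diagonal extraction, we may assume that $\psi_n\to\psi_\infty$ uniformly on bounded complex sets. Thus $f_n\to f_\infty$ on bounded sets, together with all derivatives.

The limit inherits the bound in Proposition 1(iii). Where $f_\infty\ge\rho$, the operator $I+\nabla^2\log f_\infty$ is nonnegative with trace at most $2L$. The proof of Proposition 2 therefore applies to $f_\infty$. Moreover, by (4) and Cauchy's estimates, $\nabla\psi_\infty$ maps bounded sets to relatively compact sets.

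*Step 2: a closed manifold of critical points.* Let
$$\mathsf K=\{x\in\mathsf H:f_\infty(x)=v,\ \nabla f_\infty(x)=0\}.$$
Points of $\mathsf K$ satisfy $x=\nabla\psi_\infty(x)/\psi_\infty(x)$, so closed bounded subsets of $\mathsf K$ are compact.

The maps $\Phi_n(u)=(u,w_n(u))$, viewed in $\mathsf H$, are uniformly bounded and uniformly Lipschitz on the real ball $|u|\le\delta_1/2$. Since $\nabla G_n\to0$, we have
$$\Phi_n-(\nabla\psi_\infty/\psi_\infty)\circ\Phi_n\to0.$$
By the Arzelà–Ascoli theorem, a subsequence converges to a map $\Phi$ with values in $\mathsf K$. It satisfies $|\Phi(u)-\Phi(u')|\ge|u-u'|$. So $\mathsf K$ contains a topological $r$-disc.

Let $\mathsf K'$ be the set of points of $\mathsf K$ all of whose neighbourhoods in $\mathsf K$ contain such a disc. This set is closed and nonempty.

Near a point of $\mathsf K'$, the set $\mathsf K$ lies in the graph given by Proposition 2. By invariance of domain, the projection of a disc to the $u$-variables has interior points. The reduced function is constant on this interior, hence everywhere by analyticity. Locally, $\mathsf K$ is therefore the whole graph. Consequently, any component $\mathsf M$ of $\mathsf K'$ is an analytic $r$-manifold without boundary, closed in $\mathsf H$.

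Let $B=(2\log(4/\rho))^{1/2}$. If $f_n(x)>\rho/2$, then $\mu_n(\mathrm B(x,B))\ge\rho/4$. So $\mathsf M$ has at most $4/\rho$ points at mutual distances greater than $2B$. Being connected, it is bounded, hence compact.

*Step 3: the contradiction.* There is no compact $r$-manifold without boundary in $\mathbb R^r$. We may therefore assume that $r=\lfloor2L\rfloor$, and then $v>e^{-(r+1)/2}$.

On the tangent spaces of $\mathsf M$, the operator $I+\nabla^2\log f_\infty$ is the identity. On the normal spaces, its norm is thus at most $2L-r<1$. Hence a small tubular neighbourhood $\mathsf U$ of $\mathsf M$ satisfies $\sup_{\partial\mathsf U}f_\infty<v$.

Choose $t<v$ larger than both this supremum and $e^{-(r+1)/2}$. For large $n$, the set $\Omega=\{f_n>t\}\subset\mathsf H$ contains $\mathsf M$ and misses $\partial\mathsf U$. Then $\Omega\cap\mathsf U$ is open and closed in $\Omega$, and it retracts onto $\mathsf M$. The fundamental class of $\mathsf M$ shows that $H_r(\Omega)\ne0$.

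But $f_n$ increases when the component orthogonal to $\mathbb R^{d_n}$ is shrunk, so $\Omega$ deformation retracts onto $\Omega\cap\mathbb R^{d_n}$. This contradicts Proposition 3. ∎

It follows that, near its critical points, $G$ behaves like a polynomial of bounded degree in one of its variables.

**Proposition 5.** *Let $r\ge1$. There is $J\ge2$, depending only on $\rho$, with the following property. For each $G\in\mathcal G$, there are orthonormal coordinates $u=(p,y)\in\mathbb R^{r-1}\times\mathbb R$, numbers $\alpha,\beta\in[c,1]$, and polynomials $W,R$ in $y$ such that:*

- *$W$ is monic of degree $j\le J$, and $R$ has degree less than $2j$;*
- *their coefficients are holomorphic in $p$, bounded by $C$ on $\{\max_i|p_i|<2\alpha\}$, and real for real $p$;*
- *on $\mathsf Q=[-\alpha,\alpha]^{r-1}\times[-\beta,\beta]$,*
$$c|W|\le|\partial_yG|\le C|W|,\qquad|G-R|\le CW^2,\qquad|\nabla G-\nabla R|\le C|W|.\tag{5}$$

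*Proof.* By Proposition 4, each $G_0\in\overline{\mathcal G}$ is nonconstant on some real line through $0$. Take this line as the $y$-axis. For small $\beta$, and then small $\alpha$, the function $|\partial_yG_0|$ has a positive lower bound on
$$\{\max_i|p_i|\le2\alpha,\ \ 3\beta/2\le|y|\le2\beta\}.$$
Half of this lower bound holds for all $G$ near $G_0$. The number $j$ of zeros of $\partial_yG(p,\cdot)$ in $|y|<3\beta/2$ is the same for all these $G$ and $p$. By compactness, finitely many such choices suffice for all of $\mathcal G$.

Let $W(p,\cdot)$ be the monic polynomial with these zeros. By Weierstrass preparation, its coefficients are holomorphic, and $\partial_yG/W$ is holomorphic and has no zeros. The maximum principle, applied on $|y|\le2\beta$ to this ratio and to its inverse, gives the first pair of inequalities.

Weierstrass division gives $G=W^2q+R$, where
$$q(p,y)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=2\beta}\frac{G(p,\zeta)}{W(p,\zeta)^2(\zeta-y)}\,\mathrm d\zeta .$$
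On the contour, $|W|\ge(\beta/2)^j$. So $|q|\le C$ for $|y|\le3\beta/2$, and Cauchy's estimates give the remaining bounds. ∎

### 3.2 Counting the iterations

We use two standard facts about polynomials.

**(F1)** [5] A subset of $\mathbb R^s$ defined by a bounded number of polynomial equations and inequalities of degree at most $m$ has $O(m^s)$ connected components. The constant depends only on $s$ and on the number of conditions.

**(F2)** [20] Consider $s+s'$ polynomial equations on $\mathbb C^s\times\mathbb C^{s'}$, of bidegrees at most $(m_i,m_i')$. The number of isolated solutions is at most the coefficient of $\xi^s\zeta^{s'}$ in $\prod_i(m_i\xi+m_i'\zeta)$.

The next statement saves one power of the degree in the talweg bound of [12]. It applies when the nearly critical points lie close to a hypersurface of low degree.

**Proposition 6.** *Let $r\ge2$, $m,n\ge1$, $\kappa\in(0,1]$ and $\eta_0>0$. Let $\mathsf Q\subset[-1,1]^r$ be a closed box. Let $P,V$ be real polynomials of degree at most $m$ in $p$ and at most $2J$ in $y$. Define*
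$$\Psi=|\nabla P|^2+V^2,\qquad\omega(v)=\inf\{\Psi(u)^{1/2}:u\in\mathsf Q,\ P(u)=v\}.$$
*Let $W_0$ be a real polynomial, monic of degree $j\in[1,J]$ in $y$ and of degree at most $n$ in $p$. If $|W_0|\le\kappa^j$ on $\mathsf Q\cap\{\Psi\le4\eta_0^2\}$, then*
$$\int_{\{\omega\le\eta_0\}}\frac{\mathrm dv}{\omega(v)}\le C\big(n\,m^{r-2}+\kappa\,m^{r+1}\big).$$

*Proof.* Let $b\in\mathbb R^r$ satisfy $\tau:=2\sqrt r\,|b|<\eta_0^2$. For each open face $\mathsf E$ of $\mathsf Q$ of positive dimension, including the interior, set
$$\Gamma_{\mathsf E}=\{(u,\lambda)\in\mathsf E\times\mathbb R:\ \nabla_{\mathsf E}(\Psi+b\cdot u)=\lambda\nabla_{\mathsf E}P\}.$$
By Sard's theorem, for almost every $b$ all these systems have Jacobians of full rank at their solutions. Each $\Gamma_{\mathsf E}$ is then an analytic curve. Let $\Gamma'_{\mathsf E}=\Gamma_{\mathsf E}\cap\{\Psi<4\eta_0^2\}$.

Suppose that $\omega(v)\le\eta_0$, and minimise $\Psi+b\cdot u$ on $\mathsf Q\cap\{P=v\}$. The minimiser satisfies $\Psi\le\omega(v)^2+\tau$. Exclude the finitely many $v$ that are values of $P$ at a vertex or critical values of $P$ on a face. For all other $v$, Lagrange's rule places the minimiser on some $\Gamma'_{\mathsf E}$. Since $|\mathrm dP|\le\Psi^{1/2}|\mathrm du|$, the area formula gives
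$$\int_{\{\omega\le\eta_0\}}\frac{\mathrm dv}{(\omega(v)^2+\tau)^{1/2}}\le\sum_{\mathsf E}\int_{\Gamma'_{\mathsf E}}\Big(|\mathrm dy|+\sum_i|\mathrm dp_i|\Big).\tag{6}$$

Let $H(p,t)$ be a polynomial that is monic in $t$ and has degree at most $n'$ in $p$. We claim that, for all but countably many $t$,
$$\#\{(u,\lambda)\in\Gamma_{\mathsf E}:H(p,t)=0\}\le Cn'm^{r-2}.\tag{7}$$
Indeed, on each component of $\Gamma_{\mathsf E}$, the function $H(\cdot,t)$ vanishes identically for only finitely many $t$. For other $t$, its zeros are isolated complex solutions of the enlarged system, because the complexified curve is smooth at these points.

Let $s\le r-1$ be the number of $p$-coordinates that vary on $\mathsf E$. If $s=0$, there are no such zeros. Otherwise, apply (F2), with these coordinates in the first group. The second group consists of $\lambda$, together with $y$ if it varies. The equations of $\Gamma_{\mathsf E}$ have bidegree at most $(2m,4J+1)$, and $H$ has bidegree at most $(n',0)$. The count is at most $Cn'm^{s-1}$, which proves (7).

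Taking $H=t-p_i$ and integrating over $t\in[-1,1]$ gives
$$\int_{\Gamma'_{\mathsf E}}|\mathrm dp_i|\le Cm^{r-2}.$$

It remains to bound the variation of $y$. Let $y_1(p),\dots,y_j(p)$ be the complex roots of $W_0(p,\cdot)$. Their ordered real parts $Y_1\le\dots\le Y_j$ are continuous in $p$. On $\Gamma'_{\mathsf E}$, the hypothesis on $W_0$ forces $y$ to be within $\kappa$ of some $Y_i(p)$.

The condition $\mathrm dy\ne0$ along $\Gamma_{\mathsf E}$ is the nonvanishing of a Jacobian minor of degree $O(m)$. By (F1), $\Gamma'_{\mathsf E}\cap\{\mathrm dy\ne0\}$ consists of at most $Cm^{r+1}$ arcs. On each arc $\mathsf A$, the coordinate $y$ is monotone, so
$$\int_{\mathsf A}|\mathrm dy|\le\sum_{i=1}^j\Big(\operatorname{Leb}\big(Y_i(\mathsf A)\cap[-2,2]\big)+2\kappa\Big).$$

Now take
$$H(p,t)=\prod_{i,i'}\big(t-(y_i(p)+y_{i'}(p))/2\big).$$
It is symmetric in the roots, so it is a polynomial of degree at most $Cn$ in $p$. It vanishes at $t=Y_i(p)$, because the roots are closed under conjugation. By (7), almost every $t$ belongs to $Y_i(\mathsf A)$ for at most $Cnm^{r-2}$ arcs. Summing over the arcs gives
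$$\int_{\Gamma'_{\mathsf E}}|\mathrm dy|\le C(nm^{r-2}+\kappa m^{r+1}).$$
Insert these bounds in (6) and let $b\to0$. ∎

We can now bound the number of long steps. Each step traverses its own interval of nearly critical values, and the preceding results show that such values are scarce.

**Proposition 7.** *Assume H1. Then parts (a) and (b) of the theorem hold. Moreover, for $r\ge2$ and $\varepsilon\le\varepsilon_0$,*
$$\Lambda(\varepsilon):=\sum_{k:\,s_k\ge\varepsilon}s_k\le C\ell^{\,r-2}\log\ell.$$

*Proof.* Let $\eta\le\rho/32$ and $\eta\le s_k<2\eta$. By Proposition 1(ii) and (iii), the segment $[x_k,x_{k+1}]$ lies in $\mathsf S(C_0\eta)$ for a constant $C_0$. The intervals $[F(x_k),F(x_{k+1})]$ have disjoint interiors and length at least $s_k^2/2$. Hence
$$\#\{k:\eta\le s_k<2\eta\}\le2\eta^{-2}\operatorname{Leb}F\big(\mathsf S(C_0\eta)\big).\tag{8}$$

Choose $\delta\le\delta_1$, depending only on $\rho$, smaller than all the numbers $\alpha,\beta$ of Proposition 5. Cover $\mathsf S(\delta/4)$ by at most $C$ balls as in Proposition 1(iv). For $C_0\eta\le\delta/4$, it suffices to estimate, for one ball $\mathrm B(\bar x,\delta)$, the quantity
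$$M(\eta)=\operatorname{Leb}F\big(\mathsf S(C_0\eta)\cap\mathrm B(\bar x,\delta)\big).$$
Steps longer than a fixed constant number at most $C$, by Proposition 1(ii).

For $x=(u,w)\in\mathsf S(C_0\eta)\cap\mathrm B(\bar x,\delta)$, inequality (3) gives
$$|\nabla G(u)|\le C\eta,\qquad|F(x)-G(u)|\le C\eta^2.\tag{9}$$
If $r\ge1$, then $u\in\mathsf Q$, and (5) gives $|W(u)|\le C\eta$. When $j=0$, there is no such point for small $\eta$. We therefore assume $j\ge1$.

*Case $r=0$.* Here $G$ is a number, so $M(\eta)\le C\eta^2$. By (8), each dyadic range contains at most $C$ steps.

*Case $r=1$.* The set $\mathsf Q\cap\{|W|\le C\eta\}$ consists of at most $J$ intervals, of total length at most $C\eta^{1/J}$. On them, $|G'|\le C\eta$. Hence $M(\eta)\le C\eta^{1+1/J}$. Summing (8) over dyadic $\eta$ gives $N\le C\varepsilon^{-1+1/J}$.

*Case $r\ge2$.* Truncating the coefficients of $R$ or $W$ at Taylor degree $m$ in $p$ causes an error of at most $C(3/4)^m$ in $C^1(\mathsf Q)$. Let $P,V$ be the truncations of $R,W$ at a degree $m\le C\ell$ for which this error is at most $\varepsilon^2$. Define $\Psi$ and $\omega$ as in Proposition 6.

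For $\eta\ge\varepsilon/2$, inequalities (5) and (9) give
$$\Psi(u)^{1/2}\le C_1\eta,\qquad|F(x)-P(u)|\le C\eta^2.$$
The set $\{\omega\le C_1\eta\}$ is the image under $P$ of $\mathsf Q\cap\{\Psi\le C_1^2\eta^2\}$. By (F1), it is a union of at most $Cm^r$ intervals. Therefore
$$M(\eta)\le\operatorname{Leb}\{\omega\le C_1\eta\}+Cm^r\eta^2.\tag{10}$$

Let $A=J(r+1)$ and $\eta_0=C_1\ell^{-A}$. Let $W_0$ be a truncation of $W$, at a degree $n\le C\log\ell$, with error at most $\ell^{-A}$. On $\mathsf Q\cap\{\Psi\le4\eta_0^2\}$ we have $|V|\le2\eta_0$, hence $|W_0|\le C\ell^{-A}$. So Proposition 6 applies with $\kappa=C\ell^{-(r+1)}$.

Summing (10) over the dyadic numbers $\eta\in[\varepsilon/2,\ell^{-A}]$ gives
$$\sum_\eta\frac{M(\eta)}\eta\le2C_1\int_{\{\omega\le\eta_0\}}\frac{\mathrm dv}{\omega(v)}+Cm^r\ell^{-A}\le C\ell^{\,r-2}\log\ell.$$
Together with (8), this shows that, for all $\varepsilon\le\varepsilon_0$,
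$$\Lambda(\varepsilon)\le\Lambda(\ell^{-A})+C\ell^{\,r-2}\log\ell.$$

Take $\varepsilon_0$ so small that $A\log\ell\le\sqrt\ell$ in this range. Iterate the inequality until the tolerance exceeds $\varepsilon_0$. The additive term is at least halved each time. The remaining term is at most $2L/\varepsilon_0$, by Proposition 1(ii). This proves the bound on $\Lambda(\varepsilon)$, and dividing by $\varepsilon$ gives (b). ∎

The argument tolerates an inexact denoiser. Suppose that $|x_{k+1}-D(x_k)|\le\varepsilon/4$. As long as $s_k\ge\varepsilon$, we have $F\ge F(x_k)$ on the segment $[x_k,x_{k+1}]$, and
$$F(x_{k+1})-F(x_k)\ge s_k^2/4,\qquad|\nabla F(x_k)|\le2s_k.$$
So (8) holds with different constants, and the bounds (a) and (b) apply to the stopping time.

## 4 Slow trajectories

The change of regime at $\rho=e^{-1/2}$ is already visible with two data points $\pm1$. There $f(0)=e^{-1/2}$ and $D=\tanh$. From any $x_0\neq0$ we get $s_k\asymp k^{-3/2}$, so the algorithm takes on the order of $\varepsilon^{-2/3}$ steps.

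For $r\ge2$, we start from a density with a sphere of modes. We then perturb it so that the iterates must follow a long winding ridge along the sphere.

**Proposition 8.** *Part (c) of the theorem holds.*

*Proof.* By assumption, $\rho<e^{-r/2}$. It suffices to work in $\mathbb R^r$, since an isometric embedding in $\mathbb R^d$ does not change the trajectory.

*Step 1: a sphere of modes.* Choose $B>\sqrt r$ with $e^{-B^2/2}>\rho$. For the uniform measure on the sphere of radius $B$, the function (1) exceeds $\rho$ at the origin. Its Laplacian there is $(B^2-r)e^{-B^2/2}>0$.

Both properties persist after mixing this measure with $\mathcal N(0,2I)$ in a small fixed proportion. Call the resulting measure $\mu_0$, and write the corresponding function (1) as $b(|x|)$. Then
$$b_*:=\max b>b(0)>\rho.$$
So there are $\sigma_0>0$ and $0<t_0<t_1$ such that $\{b\ge b_*-\sigma_0\}\subset[t_0,t_1]$.

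*Step 2: the perturbation.* Write $x=(\beta u,z)$, with $u\in\mathbb R^{r-1}$ and $\beta=t_0/(4\sqrt r)$. Let $T_m$ be the Chebyshev polynomial of degree $m$, and set
$$P(u)=u_1-m^{20r}\sum_{i=1}^{r-2}\big(u_{i+1}-T_m(u_i)\big)^2,\qquad \tilde f(x)=b(|x|)+\sigma P(u)e^{-|x|^2/4}.$$
Let $\varphi$ and $\varphi_2$ be the densities of $\mathcal N(0,I)$ and $\mathcal N(0,2I)$. We have
$$e^{-|x|^2/4}=2^{r/2}\int e^{-|x-a|^2/2}\varphi(a)\,\mathrm da.$$

As a polynomial in $x$, $P$ has degree at most $2m$ and coefficients bounded by $C^m$. Expand it in Hermite polynomials. This writes $P(u)e^{-|x|^2/4}$ as a combination of derivatives of $e^{-|x|^2/4}$ of order at most $2m$, with coefficients of total size at most $m^{Cm}$. The corresponding derivatives of $\varphi$ are bounded in modulus by $m^{Cm}\varphi_2$. Hence the perturbation has the form (1) for a signed measure with density bounded by $\sigma m^{C_2m}\varphi_2$.

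Choose $m=\lfloor c_1\ell/\log\ell\rfloor$, with $c_1$ so small that $m^{C_2m}\le\varepsilon^{-1/2}$. Put
$$M=m^{r-2},\qquad\sigma=C_3\varepsilon M,$$
where $C_3$ is fixed in Step 4. For small $\varepsilon$, the Gaussian part of $\mu_0$ dominates the perturbation. So $\tilde f=(1+o(1))f$, with a constant factor, for a probability measure $\mu$. This factor does not affect the iterates.

*Step 3: the iterates follow the ridge.* Let
$$\gamma(s)=\big(s,T_m(s),\dots,T_{m^{r-2}}(s)\big)\in\mathbb R^{r-1}.$$
Choose $x_0$ with $b(|x_0|)=b_*$ and $u=\gamma(0)$. Then $\tilde f(x_0)=b_*$, so $f(x_0)>\rho$ for small $\varepsilon$.

Join consecutive iterates by segments, and stop this path when $u_1$ first reaches $1/2$. By Proposition 1(ii), $\tilde f\ge b_*$ along the path. Since $b\le b_*$, this forces $0\le P(u)\le1/2$. Consequently,
$$0\le u_1\le\tfrac12,\qquad t_0\le|x|\le t_1,\qquad|u_{i+1}-T_m(u_i)|\le m^{-10r}.$$
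On $[-1-m^{-2},1+m^{-2}]$ we have $|T_m'|\le Cm^2$ and $|T_m''|\le Cm^4$. For large $m$, induction on $i$ therefore gives
$$|u_i-\gamma_i(u_1)|\le m^{-7r}.\tag{11}$$

*Step 4: no step is short.* At a point of the path, define $v_1=1$ and $v_{i+1}=T_m'(u_i)v_i$. Then $\nabla P\cdot v=1$. By (11), $|v_i-\gamma_i'(u_1)|\le1$ for large $m$. Also, $|T_q'|\le2q$ on $[0,1/2]$ for every $q$. Hence $|v|\le CM$.

Since $|\beta u|\le t_0/2$ and $|x|\ge t_0$, we have $|z|\ge|\beta u|$ and $z\neq0$. The vector
$$\bar v=\big(\beta v,\,-\beta^2(u\cdot v)/z\big)$$
is orthogonal to $x$ and has norm at most $CM$. Radial functions have zero derivative along $\bar v$, so
$$\nabla\tilde f\cdot\bar v=\sigma e^{-|x|^2/4}\ge c\sigma.$$
Thus $|\nabla F|\ge c\sigma/M$ along the path, with $c$ independent of $C_3$. Fix $C_3$ so that $|\nabla F|\ge2\varepsilon$ there.

Since $\sum_ks_k^2<\infty$, the path reaches $u_1=1/2$ during some $K$-th step. Each of these $K$ steps has length at least $2\varepsilon$.

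*Step 5: there are many steps.* The path has length at least $cM$. For $r=2$ this is immediate. For $r\ge3$, the polynomial $T_M$ alternates between $\pm1$ at no fewer than $M/6-1$ points of $[0,1/2]$, and by (11) the last coordinate of $u$ follows it.

Along the path, $b_*\le\tilde f\le b_*+\sigma$, so $F$ increases by at most $C\sigma$. By Proposition 1(ii), the squared lengths of the $K$ segments sum to at most $C\sigma$. This includes the last, truncated segment, because $\tau-\tau^2/2\ge\tau^2/2$. The Cauchy–Schwarz inequality gives
$$K\ge\frac{cM^2}\sigma\ge\frac c\varepsilon\Big(\frac\ell{\log\ell}\Big)^{r-2}.$$

*Step 6: a finite data set.* Take equally weighted empirical measures that contain the point $x_0$ and converge weakly to $\mu$. Their functions (1) converge locally uniformly, together with their gradients. Hence their first $K$ iterates converge to those above. For a sufficiently good approximation, H1 holds and all $K$ steps are longer than $\varepsilon$. ∎

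## References

1. P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.
2. C. Améndola, J. I. Rodriguez. A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite. arXiv:2608.28558, 2026.
3. A. Andreotti, T. Frankel. The Lefschetz theorem on hyperplane sections. *Ann. of Math.* 69, 1959.
4. H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.
5. S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed., Chapter 7. Springer, 2006.
6. J. Bolte, A. Daniilidis, O. Ley, L. Mazet. Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. *Trans. Amer. Math. Soc.* 362, 2010.
7. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II: first-order methods. *Math. Program.* 185, 2021.
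8. M. Á. Carreira-Perpiñán. Gaussian mean-shift is an EM algorithm. *IEEE TPAMI* 29, 2007.
9. C. Cartis, N. Gould, Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.
10. Y. Cheng. Mean shift, mode seeking, and clustering. *IEEE TPAMI* 17, 1995.
11. D. Comaniciu, P. Meer. Mean shift: a robust approach toward feature space analysis. *IEEE TPAMI* 24, 2002.
12. D. D'Acunto, K. Kurdyka. Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.* 38, 2006.
13. B. Efron. Tweedie's formula and selection bias. *J. Amer. Statist. Assoc.* 106, 2011.
14. K. Fukunaga, L. Hostetler. The estimation of the gradient of a density function, with applications in pattern recognition. *IEEE Trans. Inform. Theory* 21, 1975.
15. F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optim. Methods Softw.* 28, 2013.
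16. R. Laumont, V. De Bortoli, A. Almansa, J. Delon, A. Durmus, M. Pereyra. On maximum-a-posteriori estimation with Plug & Play priors and stochastic gradient descent. arXiv:2201.06133, 2022.
17. J. C. H. Lee, J. Li, C. Musco, J. M. Phillips, W. M. Tai. Finding the mode of a kernel density estimate. arXiv:1912.07673, 2019.
18. C. López Amado, M. Fumero, F. Locatello. From modes to memories: characterizing the scale-space dynamics of diffusion models. arXiv:2609.39648, 2026.
19. J. Milnor. *Morse Theory*. Princeton University Press, 1963.
20. A. Morgan, A. Sommese. A homotopy for solving general polynomial systems that respects m-homogeneous structures. *Appl. Math. Comput.* 24, 1987.
21. A. Okuno. Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334, 2026.
22. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.
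23. H. Ramsauer et al. Hopfield networks is all you need. *ICLR*, 2021.
24. R. Yamasaki, T. Tanaka. Convergence analysis of mean shift. *IEEE TPAMI* 46, 2024.
25. Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.
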